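# AN ELEMENTARY PROOF OF TWO THEOREMS OF BENNAR AND MONNEZ ON STOCHASTIC APPROXIMATION IN A CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_{n+1}=\Pi(X_n-A_nY_n)$, where $\Pi$ projects on a closed convex subset of $\mathbb R^k$. Bennar and Monnez proved that a non-negative Lyapunov sequence $F_n(X_n)$ tends almost surely to $0$ when its expected increase is controlled by almost surely summable errors and its drift satisfies a divergence condition. In their first theorem this condition bears on single steps. In the second it bears on blocks of bounded length, boundedness and equicontinuity assumptions are added, and the conclusion holds in the set $\{A_nY_n\to0\}$. We prove both theorems from one telescoping sum and Markov's inequality, without the Robbins–Siegmund lemma or any martingale convergence theorem.

**AMS Subj. Classification:** 62L20

**Key Words:** stochastic approximation, maximal inequality, linear regression

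## 1. Introduction

Let $(\Omega,\mathcal A,P)$ be a probability space with an increasing sequence $(T_n)$ of sub-$\sigma$-algebras. The data are:

- a non-empty closed convex set $K\subset\mathbb R^k$ and the projection $\Pi$ on $K$;
- random vectors $Y_n$ in $\mathbb R^p$ and random $(k,p)$ matrices $A_n$;
- a process $(X_n)$ in $K$ satisfying
$$X_{n+1}=\Pi(X_n-A_nY_n).$$

The variables $X_n$, $A_n$ and $Y_{n-1}$ are $T_n$-measurable. We assume that $\mathbb E[\|A_nY_n\|\mid T_n]$ is a.s. finite and that
$$\mathbb E[A_nY_n\mid T_n]=a_nM_n(X_n)\quad\text{a.s.},$$
with numbers $a_n>0$ and measurable maps $M_n:K\to\mathbb R^k$. The aim is to show that $X_n$ approaches a set $B_n\subset K$, in practice a set of zeros of $M_n$.

Bennar and Monnez [2] obtain this under two sets of assumptions on Lyapunov functions $F_n$, recalled in Section 3. They first show that $F_n(X_n)$ has a limit, by the lemma of Robbins and Siegmund [7], and then identify this limit with two further lemmas. The usual proof of the Robbins–Siegmund lemma normalizes the process by a product, compensates it, stops it, and applies Doob's convergence theorem. The shortest proof we know, by Lazrieva, Sharia and Toronjadze [4, Theorem 1.1.1], uses a multiplicative decomposition and the convergence of positive local martingales.

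The existence of a limit is more than is needed. It suffices to know that $F_n(X_n)$ is bounded, and that it tends to $0$ as soon as its lower limit is $0$. Both facts come from one inequality, by taking limits in two different orders. Of the four steps of the usual proof, only the stopping remains. The block condition is then treated by a direct summation.

The tools are classical. Our inequality is of the type of Ville [8] and Lenglart [5], and the stopping on accumulated errors comes from [7]. The addition of the accumulated drift to the process is found in [4, 7]. Combining returns near zero with a maximal inequality is familiar in stochastic stability [3]. Neri, Pischke and Powell [6, Theorem 2.8] also use Ville's inequality in place of Doob's theorem. They assume a deterministic bound on the product of the multiplicative perturbations and summable expectations for the additive errors, neither of which is available here. The one-step estimate of Section 3 and the comparison with the first point of a block are from [2].

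Section 2 contains the inequality and its consequence, and Section 3 the two theorems. Sections 4 and 5 recover the two applications of [2].

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $d(x,B)$ for the distance from a point to a set, $A'$ for a transpose, $\lambda_{\min}$ for a smallest eigenvalue, and $u^\pm=\max(\pm u,0)$. Non-negative variables need not be integrable for their conditional expectations to be taken.

## 2. Lemmas

Let $z_n,e_n,p_n$ be finite, non-negative, $T_n$-measurable random variables. Suppose:

(H0a) $\mathbb E[z_{n+1}\mid T_n]\le z_n+e_n(1+z_n)-p_n$ a.s.

(H0b) $\sum_1^\infty e_n<\infty$ a.s.

**Lemma 1** *Assume H0a holds; then for every integer $m\ge1$ and all $s,t,c>0$,*
$$P\big(z_i\le s\text{ and }z_n>t\text{ for some }n\ge i\ge m\big)\le\frac{s+(1+t)c}{t}+P\Big(\sum_{n\ge m}e_n>c\Big).\tag{1}$$

**Proof.** Let $\tau$ be the first $n\ge m$ with $z_n\le s$. Let $\sigma$ be the first $n\ge\tau$ with $z_n>t$ or $e_m+\dots+e_n>c$. Each is $+\infty$ if there is no such $n$.

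The indicator $h_n$ of $\{\tau\le n<\sigma\}$ is $T_n$-measurable, with $h_nz_n\le t$ and $\sum_nh_ne_n\le c$. By H0a, $h_nz_{n+1}$ is integrable and
$$\mathbb E[h_n(z_{n+1}-z_n)]\le(1+t)\,\mathbb E[h_ne_n].$$
Sum over $n<N$. The left side telescopes and $z_\tau\le s$, so
$$\mathbb E\big[z_{\min(\sigma,N)}\mathbf 1_{\{\tau\le N\}}\big]\le s+(1+t)c.$$
Markov's inequality and $N\to\infty$ give $P(\sigma<\infty,\ z_\sigma>t)\le(s+(1+t)c)/t$. Finally, if the event on the left of (1) occurs and $\sum_{n\ge m}e_n\le c$, then $\sigma<\infty$ and $z_\sigma>t$. ∎

**Lemma 2** *Assume H0a, b hold; then almost surely:*

*(i) $\sup_nz_n<\infty$ and $\sum_1^\infty p_n<\infty$;*

*(ii) either $z_n\to0$, or there is $0<\epsilon<1$ such that $\epsilon<z_n<1/\epsilon$ for all large $n$.*

**Proof.** By H0b, the last term of (1) tends to $0$ as $m\to\infty$.

(i) The event in (1) contains $\{z_m\le s,\ \sup_nz_n=\infty\}$. Let successively $t\to\infty$, $s\to\infty$, $m\to\infty$ and $c\to0$; we get $P(\sup_nz_n=\infty)=0$. The process $z_n+\sum_{j<n}p_j$ satisfies H0a with $0$ in place of $p_n$, so it is a.s. bounded too.

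(ii) The event in (1) also contains $\{\liminf z_n=0,\ \limsup z_n>t\}$. Let $m\to\infty$, then $s,c\to0$; this set is null for every $t>0$. Thus a.s. either $z_n\to0$ or $\liminf z_n>0$, and (i) supplies the upper bound. ∎

## 3. Theorems of almost sure convergence

Return to the process of Section 1 and let $F_n:\mathbb R^k\to\mathbb R^+$. We keep the labels of [2] for the assumptions. Suppose:

(H4a) Each $F_n$ is differentiable, with gradient $G_n$.

Define
$$\varphi_n(x)=\langle G_n(x),M_n(x)\rangle^+,\qquad K_n(\epsilon)=\{x\in K:\ \epsilon<F_n(x)<1/\epsilon\},$$
$$V_n=\mathbb E\big[F_n(X_n-A_nY_n)-F_n(X_n)+\langle G_n(X_n),A_nY_n\rangle\mid T_n\big].$$
As $F_n\ge0$, $V_n$ is well defined in $(-\infty,+\infty]$. In [2], $F_n$ is of class $C^2$ and the same $V_n$ is written as a Taylor remainder. Suppose:

(H4b) For each $\epsilon>0$ there is $\nu(\epsilon)>0$ such that, for all $n$ and $x$, $d(x,B_n)>\epsilon$ implies $F_n(x)>\nu(\epsilon)$.

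(H4c) There are summable sequences $(\gamma_n)$, $(\delta_n)$ of non-negative numbers such that $F_{n+1}(\Pi x)\le(1+\delta_n)F_n(x)+\gamma_n$ for all $n$ and $x$.

(H5) $V_n\le D_nF_n(X_n)+E_n$ a.s., where $D_n,E_n$ are non-negative, $T_n$-measurable and a.s. summable.

(H6) The variables $q_n=a_n\langle G_n(X_n),M_n(X_n)\rangle^-$ are a.s. summable.

(H7) For all $0<\epsilon<1$ and all $N$, $\ \sum_{n\ge N}a_n\inf_{K_n(\epsilon)}\varphi_n=\infty$.

In our copy of [2], the series in H7 is printed as finite. This is a misprint: the proof there uses its divergence, and the statement would otherwise fail for $K=\mathbb R$, $F_n(x)=x^2$, $B_n=\{0\}$, $Y_n=0$, $M_n=0$, $X_1=1$. We write H7 for every $N$ only so that a single empty set $K_n(\epsilon)$, with infimum $+\infty$, cannot fulfil it. When these sets are non-empty, $N=1$ suffices.

**Theorem 3** ([2, Theorem 3]) *Assume H4a, b, c, H5, H6 and H7 hold; then $F_n(X_n)\to0$ and $d(X_n,B_n)\to0$ a.s.*

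**Proof.** Put $z_n=F_n(X_n)$ and $p_n=a_n\varphi_n(X_n)$. By H5,
$$\mathbb E[F_n(X_n-A_nY_n)\mid T_n]=z_n-p_n+q_n+V_n\le z_n-p_n+(D_n+E_n+q_n)(1+z_n).$$
Multiply by $1+\delta_n$ and add $\gamma_n$. By H4c, this gives H0a with
$$e_n=\gamma_n+\delta_n+(1+\delta_n)(D_n+E_n+q_n),$$
and H0b holds by H4c, H5 and H6. By Lemma 2, almost surely either $F_n(X_n)\to0$, or for some $0<\epsilon<1$
$$X_n\in K_n(\epsilon)\ \text{ for all large }n\qquad\text{and}\qquad\sum_1^\infty a_n\varphi_n(X_n)<\infty.\tag{2}$$
H7 excludes (2). Hence $F_n(X_n)\to0$ a.s., and $d(X_n,B_n)\to0$ a.s. by H4b. ∎

For the second theorem, fix integers $r\ge1$ and $1\le n_1<n_2<\cdots$ with $n_{l+1}\le n_l+r$, and put $I_l=\{n_l,\dots,n_{l+1}-1\}$. Suppose:

(H2b) $\sum_l\min_{j\in I_l}a_j=\infty$.

(H4d), (H8a) For each $0<\epsilon<1$, $\|G_n(x)\|$, respectively $\|M_n(x)\|$, is bounded uniformly in $n$ and $x\in K_n(\epsilon)$.

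(H4e), (H8b) The family $(G_n)$, respectively $(M_n)$, is uniformly equicontinuous on $K$.

(H8c) For each $0<\epsilon<1$ there are $b(\epsilon)>0$ and $L(\epsilon)$ such that
$$\sum_{j\in I_l}\varphi_j(x)\ge b(\epsilon)\qquad\text{for all }l>L(\epsilon)\text{ and }x\in K_{n_l}(\epsilon).$$

H2b and H8c are written in the form in which Lemma 2 of [2] uses them.

**Theorem 4** ([2, Theorem 5]) *Assume H2b, H4a, b, c, d, e, H5, H6 and H8a, b, c hold; then $F_n(X_n)\to0$ and $d(X_n,B_n)\to0$ a.s. in the set $\{A_nY_n\to0\}$.*

**Proof.** The alternative leading to (2) did not use H7. So it suffices to exclude (2) on a path where $A_nY_n\to0$. Suppose (2) holds on such a path.

For $j\in I_l$, put $\bar X_j=X_{n_l}$. As $\Pi$ is non-expansive and $X_n\in K$, we have $\|X_{n+1}-X_n\|\le\|A_nY_n\|\to0$. Fewer than $r$ steps separate $\bar X_j$ from $X_j$, so $\bar X_j-X_j\to0$.

The vectors $G_j(X_j)$ and $M_j(X_j)$ are bounded by H4d and H8a. They differ from $G_j(\bar X_j)$ and $M_j(\bar X_j)$ by $o(1)$, by H4e and H8b. Therefore $\varphi_j(X_j)-\varphi_j(\bar X_j)\to0$. A block has at most $r$ terms, so H8c gives, as $l\to\infty$,
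$$\sum_{j\in I_l}a_j\varphi_j(X_j)\ge\Big(\min_{j\in I_l}a_j\Big)\sum_{j\in I_l}\varphi_j(X_j)\ge\Big(\min_{j\in I_l}a_j\Big)\big(b(\epsilon)-o(1)\big).$$
By H2b the sum over $l$ is infinite, which contradicts (2). ∎

## 4. Application to the estimation of a quantile interval

Let $\Phi(t)=P(Z<t)$ for a real random variable $Z$, and suppose that the interval $B=\{t:\Phi(t)=\alpha\}$ is non-empty. Let $Z_{nj}$ $(n\ge1,\ 1\le j\le m)$ be independent copies of $Z$, independent of $X_1$. Define
$$X_{n+1}=X_n-a_nY_n,\qquad Y_n=\frac1m\sum_{j=1}^m\mathbf 1_{\{Z_{nj}<X_n\}}-\alpha.$$
Suppose:

(H2b′) $\sum_1^\infty a_n=\infty$.

(H2c) $\sum_1^\infty a_n^2<\infty$.

**Theorem 5** ([2, Theorem 6]) *Assume H2b′ and H2c hold; then $d(X_n,B)\to0$ a.s.*

**Proof.** Take $K=\mathbb R$, $B_n=B$, $M_n=\Phi-\alpha$ and $F_n=f=d(\cdot,B)^2$, so that H4a, b, c hold. The derivative $f'$ is $2$-Lipschitz and $|Y_n|\le1$; hence $V_n\le a_n^2$, which gives H5. By monotonicity of $\Phi$, the product $f'(\Phi-\alpha)$ is non-negative, and is bounded away from $0$ on each set $\{f>\epsilon\}$. This gives H6 and H7, and Theorem 3 applies. ∎

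## 5. Application to linear regression under convex constraints

Let $Z_n=b_n'\theta+R_n$, where $\theta\in K$ is unknown and the $b_n$ are known non-zero vectors. The $R_n$ are independent, centered, and independent of $X_1\in K$. Consider the projected form of the procedure of Albert and Gardner [1]:
$$X_{n+1}=\Pi\Big(X_n-a_n\frac{b_n}{\|b_n\|^2}(b_n'X_n-Z_n)\Big).$$
With blocks $I_l$ as in Section 3, suppose:

(H2d) $\sum_1^\infty a_n^2\,\mathbb E[R_n^2]/\|b_n\|^2<\infty$.

(H9) $\lambda=\inf_l\lambda_{\min}\big(\sum_{j\in I_l}b_jb_j'/\|b_j\|^2\big)>0$.

**Theorem 6** ([2, Theorem 7]) *Assume H2b, c, d and H9 hold; then $X_n\to\theta$ a.s.*

**Proof.** Take $A_n=a_nb_n/\|b_n\|^2$, $Y_n=b_n'X_n-Z_n$, $B_n=\{\theta\}$ and $F_n(x)=\|x-\theta\|^2$. Then $G_n(x)=2(x-\theta)$ and $M_n(x)=b_nb_n'(x-\theta)/\|b_n\|^2$, so H4a–e, H6 and H8a, b hold. H8c holds with $b(\epsilon)=2\lambda\epsilon$, and H5 follows from
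$$V_n=\mathbb E[\|A_nY_n\|^2\mid T_n]\le a_n^2F_n(X_n)+a_n^2\,\mathbb E[R_n^2]/\|b_n\|^2.$$
As in the proof of Theorem 3, Lemma 2 applies, and $\|X_n-\theta\|$ is a.s. bounded. By H2d, $\sum a_n^2R_n^2/\|b_n\|^2<\infty$ a.s. Hence
$$\|A_nY_n\|\le a_n\|X_n-\theta\|+a_n|R_n|/\|b_n\|\to0\quad\text{a.s.},$$
and Theorem 4 applies. ∎
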